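# An Undecidable Limit for iPiano: A Box-Constrained Quadratic Program with Two Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ochs, Chen, Brox, and Pock proved that their algorithm iPiano converges to a critical point on semi-algebraic problems under suitable step size conditions. We show that this convergence cannot be made effective. For every small $\varepsilon>0$ we construct one rational quadratic program on a unit cube with exactly two critical points, a global minimizer and a spurious one. Given a rational starting point, it is undecidable which of them iPiano approaches in exact arithmetic. The same problem works for all admissible step sizes in $[\varepsilon,1/\varepsilon]$ and inertial parameters in $[\varepsilon,1]$, even if they change in every iteration. Without inertia, all starting points used in the reduction lead to the global minimizer. For computable step size rules in this range, no computable stopping criterion can guarantee closeness to the limit. For constant rational parameters in this range, the probability of finding the global minimizer from a uniformly random start is a non-computable number.

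**Key words.** non-convex optimization, Heavy-ball method, inertial forward-backward splitting, quadratic programming, undecidability

## 1. Introduction

A convergence theorem for a non-convex problem leaves two questions open: which critical point is reached, and after how many iterations one is close to it. We study both for the algorithm iPiano of Ochs, Chen, Brox, and Pock [11]. It minimizes $h=f+g$, with $f$ smooth and $g$ convex, by the update

$$
x^{n+1}=(I+\alpha_n\partial g)^{-1}\big(x^n-\alpha_n\nabla f(x^n)+\beta_n(x^n-x^{n-1})\big),\qquad x^{-1}=x^0. \tag{1.1}
$$

The case $g\equiv0$ is Polyak's Heavy-ball method [12]. The case $\beta_n\equiv0$ is forward-backward splitting.

Under the step size conditions of [11], the iterates have finite length for semi-algebraic $h$ [11, Cor. 4.10]. The smallest squared proximal residual is $\mathcal O(1/n)$ [11, Thm. 4.14]. Experiments also suggest that inertia helps to pass spurious stationary points [11, Sec. 5.1]. One would like to strengthen these results to a bound on the distance to the limit, or to a criterion that tells when a spurious point is passed. We show that neither can be computable, already when $f$ is quadratic and $g$ is the indicator function of a cube.

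**Contributions.** For every small $\varepsilon>0$ we construct a single such problem with two critical points, $0$ and the global minimizer $x^\star$. We also construct boxes $U_0,U_1,\dots$ of positive volume. Started anywhere in $U_m$, iPiano simulates a universal machine on input $m$ while it approaches $0$ at a geometric rate. If the machine halts, the iterates turn away and converge to $x^\star$. Otherwise they converge to $0$ (Theorem 4.6).

The main difficulty is that the step sizes of iPiano are not known in advance, since they may come from backtracking. Our simulation is exact for *all* sequences $\alpha_n\in[\varepsilon,1/\varepsilon]$ and $\beta_n\in[\varepsilon,1]$. Within these bounds it cannot be avoided by small steps, small inertia, or an adaptive or random choice of parameters.

As a consequence, neither the limit nor its function value can be approximated (Corollary 4.7). A variant of the example confines the exceptional starting points to a set of volume $\varepsilon$. It is then undecidable whether iPiano finds the global minimizer with probability at least $1-\varepsilon$ or at most $\varepsilon$ (Theorem 5.2).

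All results concern exact arithmetic. The dimension depends on $\varepsilon$ and is very large.

## 2. Related Work

**Convergence of inertial methods.** The analysis in [11] adapts the Kurdyka–Łojasiewicz framework of [1]. Later work established local convergence [10], inexact variants [2], and local linear convergence when the Łojasiewicz exponent is $1/2$ [7]. Such rates apply from some iteration on, and our example shows that this iteration cannot be computed in general.

The counterexamples of [5, 6] for the Heavy-ball method are cycles at parameters for which convergence fails. Ours works where convergence is guaranteed. Projected gradient descent is already known to reach a saddle point with positive probability [9], so that feature of the example is not new.

**Complexity of first-order methods.** Finding a critical point of a box-constrained quadratic program is CLS-complete [4]. Online gradient descent can encode polynomial-space computations [3]. These results concern decidable problems and instances of growing size. Our instance is fixed, and its minimizer can be found by convex programming. What is undecidable is the behavior of the algorithm.

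**Computation by dynamical systems.** Siegelmann and Sontag [13] simulate Turing machines by piecewise linear networks with non-symmetric weights. Lemma 3.1 is a routine variant of their idea for Minsky's counter machines [8].

The Hessian of a quadratic function is symmetric, so the closest earlier work concerns symmetric networks. Šíma and Orponen [14] simulate space-bounded computations with such networks. Šíma, Orponen, and Antti-Poika [15] obtain Turing universality for a fixed symmetric network driven by an external clock. From this literature we take the idea of directing the flow of information by clock pulses. In our example the inertial term and the constraint generate these pulses.

Tao [16] constructs a smooth potential in which a frictionless particle simulates a universal Turing machine. In contrast, our system dissipates energy, every admissible run converges, and the potential is quadratic on a cube.

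## 3. An abstract simulation result

### 3.1. Preliminaries

Inequalities between vectors and the positive part $(\cdot)_+$ are understood entrywise. We write $\mathbf 1$ for a vector of ones, $e_i$ for a unit vector, and $\Sigma v=\langle\mathbf 1,v\rangle$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm.

Throughout, we fix a rational $\varepsilon\in(0,\frac1{10}]$ and set $\kappa:=\varepsilon/20$. We let $S\subset\mathbb N$ be the halting set, which is recursively enumerable and undecidable. All constants below are chosen rational.

### 3.2. A network for the halting problem

**Lemma 3.1.** *There are $d\ge3$, $C\ge1$, $A\in\mathbb Q^{d\times d}$, and $\bar v\in\mathbb Q^d$ with the following property. For $m\in\mathbb N$ and $\xi\in[\frac12 4^{-m},4^{-m}]$, the sequence*

$$
v^0=\bar v+\xi e_2,\qquad v^{k+1}=(Av^k)_+
$$

*satisfies:*

(a) *$0\le v^k\le C\mathbf 1$ and $v^k_1=1$ for all $k$;*

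(b) *$(A^\top v^{k+1})_i\le0$ for all $k$ and all $i\ne1$;*

(c) *$v_3^k>0$ for some $k$ if and only if $m\in S$.*

*Proof.* By [8], there is a machine with finitely many states and counters that halts exactly for $m\in S$, when started with $m$ in the first counter and zero in the others. In state $i$ it tests whether a counter $j(i)$ is zero. Depending on $i$ and the outcome $o\in\{0,1\}$, it changes its state and changes each counter by at most one, keeping all counters non-negative. We let the halting state repeat forever.

Encode the state by a unit vector $\chi$. Encode the value $c$ of counter $j$ by any $\xi_j\in[\frac124^{-c},4^{-c}]$. One step of the machine takes four stages.

1. Compute $(4\xi_j-1)_+$ and $(4\xi_j-2)_+$. Their difference $Z_j$ is $1$ if counter $j$ is zero, and $0$ otherwise.
2. Compute $\tau_{i,1}=(\chi_i+Z_{j(i)}-1)_+$ and $\tau_{i,0}=(\chi_i-Z_{j(i)})_+$. These are the indicators of the transitions.
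3. Compute $(\xi_j+\tau_{i,o}-1)_+=\tau_{i,o}\xi_j$.
4. Obtain the new $\chi$ by summing suitable $\tau_{i,o}$. Obtain the new $\xi_j$ by summing the $\tau_{i,o}\xi_j$ with weights in $\{\frac14,1,4\}$.

Use one coordinate for the constant $v_1=1$ and four cyclically arranged blocks for the stages. Quantities needed later are copied from block to block. The constant enters the blocks only with non-positive weights, so a zero block produces a zero block. Hence only one block is non-zero at a time.

This gives a matrix $A'$, of size $d'$ say, whose orbit has entries in $[0,3]$. Let coordinates $2$ and $3$ be $\xi_1$ and the indicator of the halting state in the initial block. Then (c) holds.

To obtain (b), append a coordinate $d=d'+1$ with a zero column and the update

$$
v^{k+1}_d=\lambda\Big(3d'v_1^k-\sum_{i=2}^{d'}v_i^k\Big)\in[3\lambda,3d'\lambda],\qquad v_d^0=0 .
$$

The other coordinates are unchanged, and $(A^\top v^{k+1})_d=0$. For $2\le i\le d'$ we have $(A^\top v^{k+1})_i\le3d'\max_{j,l}|A'_{jl}|-3\lambda^2$, which is negative for large $\lambda\geq 1$. Then (a) holds with $C=3d'\lambda$. ∎

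### 3.3. Pulses that erase themselves

We will pass the vectors $v^k$ around a ring of four groups of variables, called *layers*. There are two obstacles. By symmetry of the Hessian, a layer that passes on its value receives an echo. Moreover, all couplings will be weak, so a variable cannot be switched off by another one of its own size.

Inertia overcomes both. A variable that has just fallen almost to zero is carried onto the constraint by its momentum. The term $-\beta_nx^{n-1}$ then holds it there against the echo.

Since the parameters are unknown, we cannot brake a given variable by the right amount. We therefore use a family $q_0,\dots,q_J$ with rapidly decreasing sizes and slowly decreasing brakes. The first member that survives its brake has fallen almost to zero. Each surviving member is large enough to switch off the next one.

Set $\nu:=\varepsilon^5/32$, choose an integer $J$ with

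$$
J\nu\varepsilon^4\ge3+2\varepsilon^{-2}, \tag{3.1}
$$

and put $K:=4J/\varepsilon$ and $M:=2C\varepsilon^{-4}$. Note that $J\ge4+4\varepsilon^{-2}$.

A layer is a vector $z=(u,a,b,q_0,\dots,q_J)$ with $u\in\mathbb R^d$ and scalar remaining entries. For $\theta\in(0,\frac12]$, let

$$
\omega_i:=\theta^{\,i-J-1}\ \ (0\le i\le J+1),\qquad \tilde q_i:=q_i/\omega_i\ \ (0\le i\le J),\qquad \tilde q_{J+1}:=a+b .
$$

Define a linear map $B$ and a quadratic form $\Phi$ by

$$
Bz:=\Big(Au-M(b-a)\mathbf 1,\ \ u_1,\ \ 2a-u_1,\ \ \big(\omega_i\,[a-(J-i)\nu(b-a)]\big)_{i=0}^J\Big),
$$

$$
\Phi(z):=-K\sum_{i=2}^{J+1}\omega_i^2\,\tilde q_i\,(\tilde q_{i-1}-\tilde q_0).
$$

In the variables $z$, every coefficient of $\Phi$ has absolute value at most $K\theta$. So we can fix $\theta$ such that

$$
KJ\theta^2\le\varepsilon^2/16\qquad\text{and}\qquad\|\nabla^2\Phi\|\le\kappa/6. \tag{3.2}
$$

A pulse will last for two iterations. Up to scaling, its two values have the following form.

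**Definition 3.2 (heads and tails).** For a sequence as in Lemma 3.1, the *heads* are the layers

$$
F^k:=(v^k,1,1,\omega_0,\dots,\omega_J).
$$

A *tail* is a layer $R\ge0$ with

$$
u=0,\qquad \tfrac12\le a\le2,\qquad \varepsilon^2\le b-a\le4\varepsilon^{-2},
$$

$$
\tilde q_0=0,\qquad \tilde q_J\ge\tfrac12,\qquad \tilde q_i\le\tilde q_{i-1}+\tfrac\varepsilon4\quad(1\le i\le J).
$$

We denote by $\bar R$ the tail with $a=1$, $b=2$, and $\tilde q_i=i/J$ for $0\le i\le J$.

**Lemma 3.3.** *Let $w\in[\frac9{10},2]$, $\alpha\in[\varepsilon,\varepsilon^{-1}]$, and $t\in[\varepsilon^2,\varepsilon^{-2}]$. Let $R,R'$ be tails and $k\ge0$. Then:*

(a) *$(BF^k)_+=F^{k+1}$.*

(b) *$(wF^k+\alpha\nabla\Phi(F^k)+tBR)_+$ is a tail.*

(c) *$wR-\beta F^k+\alpha\nabla\Phi(R)\le-\frac\varepsilon2F^k$ for every $\beta\ge\varepsilon$.*

(d) *There is a constant $\Lambda$, independent of $k,m,\xi,R,R'$, such that*

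$$
B^\top F^{k+1}\le\Lambda F^k,\qquad B^\top R'\le\Lambda R,\qquad \|F^k\|,\ \|R\|,\ \|B^\top F^k\|\le\Lambda .
$$

*Proof.* Differentiation gives $\nabla_u\Phi=0$ and

$$
\partial_a\Phi=\partial_b\Phi=-K(\tilde q_J-\tilde q_0),\qquad 
\frac{\partial_{q_0}\Phi}{\omega_0}=\zeta_0,\qquad
\frac{\partial_{q_i}\Phi}{\omega_i}=-K(\tilde q_{i-1}-\tilde q_0)+\zeta_i
$$

for $1\le i\le J$, where

$$
\zeta_0=K\sum_{i=2}^{J+1}\theta^{2i}\tilde q_i,\qquad \zeta_i=-K\theta^2\tilde q_{i+1}.
$$

At heads and tails, $0\le\tilde q_i\le J$ for all $i\le J+1$. Thus (3.2) implies $\alpha|\zeta_i|\le\varepsilon/16$ there, for $0\le i\le J$.

(a) At a head, $a=b=u_1=1$. Hence $BF^k=(Av^k,1,1,\omega_0,\dots,\omega_J)$.

(b) Let $a,b$ be the entries of $R$ and put $D:=t(b-a)\in[\varepsilon^4,4\varepsilon^{-4}]$. At a head, $\tilde q_0=\dots=\tilde q_J=1$. So the new layer has the entries

$$
u^+=(wv^k-MD\mathbf 1)_+=0,\qquad a^+=w,\qquad b^+-a^+=2ta\in[\varepsilon^2,4\varepsilon^{-2}],
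$$

$$
\tilde q_i^+=\big(w+ta-(J-i)\nu D+\alpha\zeta_i\big)_+ .
$$

By (3.1), $\tilde q_0^+=0$. Also $\tilde q_J^+\ge w-\varepsilon/16\ge\frac12$. Consecutive entries differ by at most $\nu D+\varepsilon/8\le\varepsilon/4$.

(c) On $u$ the left-hand side equals $-\beta v^k$. On $a$ and $b$ it is at most $2J-\varepsilon-\varepsilon K/2=-\varepsilon$. On $q_0$, after division by $\omega_0$, it is at most $-\varepsilon+\varepsilon/16$. On $q_i$ with $i\ge1$, we divide by $\omega_i$ and use $\zeta_i\le0$ to obtain the bound

$$
2\big(\tilde q_{i-1}+\tfrac\varepsilon4\big)-\varepsilon-4J\tilde q_{i-1}\le-\tfrac\varepsilon2 .
$$

(d) Heads and tails form bounded sets. For any layer $z$, the $q$-part of $B^\top z$ is zero and its $u$-part is $A^\top u+(a-b)e_1$.

By Lemma 3.1(b), $B^\top F^{k+1}$ is non-positive on $u_2,\dots,u_d$. All other entries of $F^k$ are at least $1$. Similarly, $B^\top R'$ is non-positive on $u$ and $q$, and the two other entries of $R$ are at least $\frac12$. Any sufficiently large $\Lambda$ therefore works. ∎

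## 4. The proposed example

### 4.1. The optimization problem

The variable is

$$
x=(\ell_0,\dots,\ell_5,\ z_0,\dots,z_3,\ s,\ p,\ y)\in\mathbb R^N .
$$

The $z_j$ are layers, indexed modulo $4$, and $u_{j,i}$ denotes entry $i$ of the $u$-part of $z_j$. The scalar $s$ carries the input, $p$ tests for the absence of inertia, and $y$ is the output. The blocks $\ell_t\in\mathbb R^{N_t}$, with means $\bar\ell_t:=\Sigma\ell_t/N_t$, control the first six iterations.

The simulation is carried out by

$$
\Psi_0:=\sum_{j=0}^3\big(\Phi(z_j)+\eta\langle z_{j+1},Bz_j\rangle\big)+s\,(\eta u_{3,2}-1)+p\,(\eta\Sigma z_3-1)+\eta y\Big(p+\sum_{j=0}^3u_{j,3}\Big).
$$

We fix $\eta>0$ so small that the Hessian of the sum of the terms containing $\eta$ has norm at most $\kappa/6$, and

$$
\eta\le\tfrac\varepsilon2,\quad \eta\Lambda\le\varepsilon,\quad \eta^2\Lambda\le\tfrac{\varepsilon^3}2,\quad \eta\|B^\top z_3\|_\infty\le1,\quad \eta(\Sigma z_3+1)\le1 . \tag{4.1}
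$$

The last two bounds are required for all $z_3$ with entries in $[0,1]$.

For the start, let $K_0:=2+2/\varepsilon$ and $\bar F:=(\bar v,1,1,\omega_0,\dots,\omega_J)$. Define the linear forms

$$
\begin{aligned}
\psi_5&:=p,\\
\psi_4&:=2K_0\Sigma\ell_5-\Sigma z_2,\\
\psi_3&:=2K_0\Sigma\ell_4-\Sigma z_2+\eta\langle B\bar R,z_3\rangle,\\
\psi_2&:=2K_0\Sigma\ell_3-K_0s+\eta\langle\bar F,z_3\rangle,\\
\psi_1&:=2K_0\Sigma\ell_2+s-\Sigma z_3,\\
\psi_0&:=M_0\Big(\Sigma\ell_1-\sum_{t=2}^5\Sigma\ell_t-\sum_{j=0}^3\Sigma z_j-p-y\Big),
\end{aligned}
$$

and put

$$
\Psi:=\Psi_0+\sum_{t=0}^5\big(\bar\ell_t\,\psi_t-K_0\Sigma\ell_t\big).
$$

We choose $N_5,\dots,N_1,M_0,N_0$ in this order, subject to three requirements.

- Each $N_t$ is so large that $|\psi_t|\le N_t$ on the unit cube and $\|\nabla\psi_t\|/\sqrt{N_t}\le\kappa/36$. This quotient is the norm of the Hessian of $\bar\ell_t\psi_t$.
- The number $M_0/4-K_0$ bounds, on the unit cube, the absolute values of all partial derivatives of $\Psi$ with the summand $t=0$ omitted.
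- We have $N_0\ge2/\varepsilon$.

The optimization problem is

$$
\min_{x\in\mathbb R^N}h(x)=f(x)+g(x),\qquad f(x):=\frac\kappa2\big(\|x\|^2-y^2\big)-\frac12y^2-\Psi(x), \tag{4.2}
$$

where $g$ is the indicator function of $[0,1]^N$. The function $f$ is a rational quadratic polynomial, and $\|\nabla^2\Psi\|\le\kappa/2$. Since $\partial_y^2f=-1$, the Lipschitz constant of $\nabla f$ satisfies $1\le L\le1+\kappa/2$.

### 4.2. Rules for the step sizes

**Definition 4.1 (admissible run).** A run of (1.1) is *admissible* if it meets the requirements of [11, Algorithm 5]. That is, there are $c_1,c_2>0$ and $L_n>0$ such that, for all $n$,

$$
f(x^{n+1})\le f(x^n)+\langle\nabla f(x^n),x^{n+1}-x^n\rangle+\tfrac{L_n}2\|x^{n+1}-x^n\|^2,
$$

$$
\alpha_n\ge c_1,\qquad\beta_n\ge0,\qquad\frac{1-\beta_n}{\alpha_n}-\frac{L_n}2\ge c_2,
$$

and the sequence $\frac{2-\beta_n}{2\alpha_n}-\frac{L_n}2$ is non-increasing.

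Constant parameters with $\beta\ge0$ and $0<\alpha<2(1-\beta)/L$ are admissible. Problem (4.2) is coercive and bounded below, so the following result applies to it.

**Theorem 4.2 ([11, Prop. 4.7 and Thm. 4.8]).** *In an admissible run, $\|x^{n+1}-x^n\|\to0$ and every limit point is a critical point of $h$.*

The simulation itself does not need admissibility. From now on we assume only

$$
x^{-1}=x^0\in[0,1]^N,\qquad \varepsilon\le\alpha_n\le\varepsilon^{-1},\qquad0\le\beta_n\le1 . \tag{4.3}
$$

Every admissible run with $c_1,c_2\ge\varepsilon$ satisfies these parameter bounds. A positive lower bound on $\beta_n$ will be stated where it is needed.

Let $\Pi$ denote entrywise clipping to $[0,1]$, and set $w_n:=1+\beta_n-\alpha_n\kappa\in[\frac{19}{20},2]$. Then (1.1) reads

$$
x_i^{n+1}=\Pi\big(w_nx_i^n-\beta_nx_i^{n-1}+\alpha_n\partial_i\Psi(x^n)\big)\qquad(i<N), \tag{4.4}
$$

$$
y^{n+1}=\Pi\big((1+\alpha_n)y^n+\beta_n(y^n-y^{n-1})+\alpha_n\partial_y\Psi(x^n)\big). \tag{4.5}
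$$

For every coordinate, including $y$, the choice of $K_0$ yields

$$
\partial_i\Psi(x^n)\le1-K_0\ \Rightarrow\ x_i^{n+1}=0,\qquad \partial_i\Psi(x^n)\ge K_0-1\ \Rightarrow\ x_i^{n+1}=1 . \tag{4.6}
$$

### 4.3. The first iterations and the critical points

Let $G:=\{x\in[0,1]^N:\bar\ell_0\ge\frac14\}$. By Chebyshev's inequality,

$$
\operatorname{vol}G\ge1-\frac4{3N_0}\ge1-\varepsilon .
$$

**Lemma 4.3.**

(a) *For every starting point, $\ell_t^n=0$ whenever $n>t$.*

(b) *Let $x^0\in G$. For $n\ge1$, we have $\ell_t^n=\mathbf 1$ if $t=n$, and $\ell^n_t=0$ otherwise.*

(c) *Let $x^0\in G$. All layers, $p$, and $y$ vanish at times $1$ and $2$. At time $3$,*

$$
z_3^3=\alpha_2\eta\,(\bar F+s^2e_2),\qquad z_0^3=z_1^3=z_2^3=0,\qquad s^3=p^3=y^3=0 .
$$

Superscripts on the variables of a run, as in $s^2$, denote the iteration.

*Proof.* (a) The derivative of $\Psi$ with respect to an entry of $\ell_t$ is $\psi_t/N_t-K_0$, plus multiples of the means of blocks with smaller index. If those blocks vanish, it is at most $1-K_0$. The claim follows from (4.6) by induction on $t$.

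(b) By the choice of $M_0$ and (4.6), the first step sets $\ell_1=\mathbf 1$. It sets all other variables except $s$ to zero. Suppose that $\ell_n=\mathbf 1$ is the only non-zero block at time $n$. Then the derivative is at least $K_0-1$ on $\ell_{n+1}$, if this block exists. It is at most $1-K_0$ on the other blocks. Now apply (4.6).

(c) Time $1$ was treated in (b). At $x^1$ the derivatives of $\Psi$ with respect to the layers, $p$, and $y$ are non-positive. On $z_3$, for example, the gradient is $\eta s^1e_2-\mathbf 1$. Hence these variables also vanish at time $2$.

At $x^2$ the gradient on $z_3$ is $\eta(\bar F+s^2e_2)$. The derivatives for the other layers, $p$, and $y$ are non-positive, and $\partial_s\Psi=-1-K_0$. This gives the stated values. Clipping at $1$ is inactive because $\eta\Lambda\le\varepsilon$. ∎

By part (a), every run satisfies

$$
\partial_y\Psi(x^n)=\eta\Big(p^n+\sum_{j}u^n_{j,3}\Big)\ge0\qquad(n\ge1). \tag{4.7}
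$$

**Proposition 4.4.** *The function $h$ has exactly two critical points. One is $0$, which is not a local minimizer. The other is the global minimizer $x^\star$, which has last coordinate $1$ and satisfies $h(x^\star)\le-\frac12$. Every admissible run converges to one of them.*

*Proof.* A critical point generates a constant run. By (4.7), it satisfies $\partial_yf\le-y$, so $y\in\{0,1\}$. On each of the faces $y=0$ and $y=1$, the function $f$ is strongly convex. Hence each face contains at most one critical point.

The origin is critical because $\nabla f(0)\ge0$. On the $y$-axis of the cube, $h=-\frac12y^2$. So the origin is not a local minimizer, and the global minimizer is a second critical point with value at most $-\frac12$.

The last claim follows from Theorem 4.2, because a bounded sequence with vanishing steps and finitely many limit points converges. ∎

### 4.4. Convergence analysis

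We first define the starting points. Let $\bar x_m$ have $\ell_0=\mathbf 1$, $\ell_1=\mathbf 1$, $s=\frac344^{-m}$, and all other entries zero. For the run from $\bar x_m$, we have $\partial_s\Psi=0$ at times $0$ and $1$. Since $\alpha_n\kappa\le\frac1{20}$,

$$
s^2=\big[(1-\alpha_0\kappa)(1-\alpha_1\kappa)-\beta_1\alpha_0\kappa\big]s^0\in\big[\tfrac{17}{20}s^0,\,s^0\big].
$$

The map $x^0\mapsto s^2$ is Lipschitz in the maximum norm, with a constant $\Lambda_0\ge1$ valid for all parameters in (4.3). Put

$$
U_m:=\big\{x\in[0,1]^N:\ \|x-\bar x_m\|_\infty\le4^{-m}/(8\Lambda_0)\big\}\subset G .
$$

This is a rational box of positive volume. It is computable from $m$ and does not depend on the parameters. Every run from $U_m$ satisfies

$$
\xi:=s^2\in\big[\tfrac124^{-m},\,4^{-m}\big].
$$

Let $F^k$ be the heads for this $\xi$. Define the amplitudes by $\sigma_2:=1$ and $\sigma_{n+1}:=\alpha_n\eta\,\sigma_n$. By (4.1), $\sigma_{n+1}\le\sigma_n/2$, and $\sigma_n\Lambda\le1$ for $n\ge3$.

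**Proposition 4.5.** *Let $x^0\in U_m$ and $\beta_k\ge\varepsilon$ for all $k$. Let $n\ge3$, and suppose that $y^k=0$ for $1\le k<n$. Then*

$$
z_n^n=\sigma_nF^{n-3},\qquad z_{n-1}^n=\sigma_{n-1}R^n,\qquad z^n_{n+1}=z^n_{n+2}=0,\qquad s^n=p^n=0, \tag{4.8}
$$

*where $R^3=0$ and $R^n$ is a tail for $n\ge4$. For $n\le4$ the lower bound on $\beta_k$ is not needed.*

*Proof.* The case $n=3$ is Lemma 4.3(c). Assume (4.8) up to time $n$, and let $y^n=0$. With $\psi_n:=0$ for $n\ge6$, the update of a layer is

$$
z_j^{n+1}=\Pi\Big(w_nz_j^n-\beta_nz_j^{n-1}+\alpha_n\big[\nabla\Phi(z_j^n)+\eta Bz_{j-1}^n+\eta B^\top z_{j+1}^n+\nabla_{z_j}\psi_n\big]\Big).
$$

We compute the argument of $\Pi$ for each layer. Clipping at $1$ will be inactive, because $\sigma_n\Lambda\le1$.

*Layer $n+1$ receives the next head.* The argument is $\sigma_{n+1}BF^{n-3}$. By Lemma 3.3(a), the new value is $\sigma_{n+1}F^{n-2}$.

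*Layer $n$ turns into a tail.* For $n\ge4$ the argument is

$$
\sigma_n\Big(w_nF^{n-3}+\alpha_n\nabla\Phi(F^{n-3})+\frac{\alpha_n}{\alpha_{n-1}}BR^n\Big).
$$

For $n=3$, the form $\psi_3$ produces the same expression with $\bar R$ in place of $R^n$. By Lemma 3.3(b), the new value is $\sigma_nR^{n+1}$ for some tail $R^{n+1}$.

*Layer $n-1$ is erased.* For $n\ge4$ the argument is

$$
\sigma_{n-1}\Big(w_nR^n-\beta_nF^{n-4}+\alpha_n\nabla\Phi(R^n)+\alpha_n\alpha_{n-1}\eta^2B^\top F^{n-3}\Big).
$$

By Lemma 3.3(c),(d) and (4.1), the expression in parentheses is at most $(-\frac\varepsilon2+\varepsilon^{-2}\eta^2\Lambda)F^{n-4}\le0$. For $n=3$ the argument is $\alpha_3(\eta B^\top z_3^3-\mathbf 1)\le0$.

*Layer $n-2$ stays at zero.* For $n\ge5$ the argument is

$$
\sigma_{n-2}\big(-\beta_nR^{n-1}+\alpha_n\alpha_{n-2}\eta^2B^\top R^n\big).
$$

It is non-positive by Lemma 3.3(d) and (4.1). For $n=4$ the argument is $\alpha_4(\eta B^\top z_3^4-\mathbf 1)\le0$. For $n=3$ it is zero.

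Finally, $\partial_s\Psi(x^n)\le0$. Also $\partial_p\Psi(x^n)\le0$ for $n\ne5$, by (4.1). For $n=5$ we have $\partial_p\Psi(x^5)=\eta\Sigma z_3^5$, which is zero by (4.8). Hence $s^{n+1}=p^{n+1}=0$. ∎

We can now state the main result.

**Theorem 4.6 (The limit of iPiano encodes the halting problem).** *Apply (1.1) to problem (4.2), with $x^0\in U_m$ and arbitrary step sizes $\alpha_n\in[\varepsilon,1/\varepsilon]$.*

(a) *If $\beta_n\in[\varepsilon,1]$ for all $n$ and $m\notin S$, then $x^n\to0$.*

(b) *If $\beta_n\in[\varepsilon,1]$ for all $n$ and $m\in S$, then $y^n=1$ for all large $n$.*

(c) *If $\beta_n=0$ for all $n$, then $y^n=1$ for all large $n$, whatever $m$ is.*

*In cases (b) and (c), every admissible run converges to the global minimizer $x^\star$.*

*Proof.* We know that $y$ vanishes at times $1$ and $2$. From (4.5) and (4.7), induction gives

$$
y^{n+1}\ge\min\{1,(1+\varepsilon)y^n\}\ge y^n\qquad(n\ge2).
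$$

So either $y^n=0$ for all $n\ge1$, or $y^n=1$ for all large $n$.

(a) By Lemma 3.1(c), the entry $u_3$ of every head is zero. The same holds for every tail. Thus (4.8) implies $\partial_y\Psi(x^n)=0$. By induction, $y^n=0$ and (4.8) hold for all $n\ge3$. The blocks $\ell_t$ vanish from time $6$ on and $\sigma_n\to0$, so $x^n\to0$.

(b) Suppose $y^n=0$ for all $n\ge1$. Then (4.8) holds for all $n\ge3$. By Lemma 3.1(c) and (4.7), $\partial_y\Psi(x^n)>0$ for some $n\ge3$. This gives $y^{n+1}>0$, a contradiction.

(c) Suppose again that $y^n=0$ for all $n\ge1$. Then (4.8) holds at time $4$. The argument of $\Pi$ that defines $z_3^5$ is $\sigma_3Y$, where

$$
Y=w_4R^4+\alpha_4\nabla\Phi(R^4)+\alpha_4\alpha_3\eta^2B^\top F^1 .
$$

Using (3.2), (4.1), and $\|R^4\|\ge\frac12$, we obtain

$$
\langle Y,R^4\rangle\ge\Big(\frac{19}{20}-\frac1{120}\Big)\|R^4\|^2-\frac\varepsilon2\|R^4\|>0 .
$$

Since $R^4\ge0$, the vector $Y$ has a positive entry, so $z_3^5\ne0$. As $p^4=p^5=0$ and $\partial_p\Psi(x^5)=\eta\Sigma z_3^5$, we get $p^6>0$. Then $y^7>0$, a contradiction.

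The final statement follows from Proposition 4.4. ∎

*Remark 1.* The parameters affect the amplitudes and the tails, but they do not affect the passage from one head to the next. This is why the simulation remains exact for irrational, random, or adaptively chosen parameters.

*Remark 2.* Replace $-\frac12y^2$ in (4.2) by $\frac\kappa2y^2$. Then $f$ is strongly convex with condition number at most $3$, and Lemma 4.3 and Proposition 4.5 are unchanged. For $x^0\in U_m$ and $\beta_n\ge\varepsilon$, we have $y^n>0$ for some $n\ge1$ exactly when $m\in S$. So even for a well-conditioned convex problem, it is undecidable whether a given constraint is ever released.

### 4.5. Convergence rate

Call a rule for choosing $(\alpha_n,\beta_n)$ an *$\varepsilon$-rule* if all its runs on (4.2) are admissible and satisfy $\alpha_n\in[\varepsilon,1/\varepsilon]$ and $\beta_n\ge\varepsilon$. Call it *computable* if, for a rational starting point, the parameters are rational and are produced by an algorithm. The constant choice $\alpha=0.3$, $\beta=0.8$ is an example. We write $x^\infty$ for the limit of a run.

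**Corollary 4.7.** *Fix an $\varepsilon$-rule for problem (4.2).*

(a) *No algorithm computes, for every rational $x^0\in[0,1]^N$, a rational point at distance less than $\frac12$ from $x^\infty$. Likewise, none computes a rational number at distance less than $\frac14$ from $\lim h(x^n)$.*

(b) *If the rule is computable, there is no computable function $n(\cdot)$ with $\|x^{n(x^0)}-x^\infty\|<\frac12$ for all rational $x^0\in[0,1]^N$.*

*Proof.* (a) Apply such an algorithm to $\bar x_m$. By Theorem 4.6 and Proposition 4.4, the last coordinate of the computed point exceeds $\frac12$ exactly when $m\in S$. The computed number is below $-\frac14$ exactly when $m\in S$. Either algorithm would decide $S$.

(b) Computing $x^{n(x^0)}$ would contradict (a). ∎

*Remark 3.* Consider a computable $\varepsilon$-rule and any computable stopping criterion that always terminates, such as a positive tolerance on the proximal residual. By (b), for some rational start it stops at distance at least $\frac12$ from the limit. Thus the residual bound of [11] has no computable counterpart for the distance to the limit, however slow a rate one accepts.

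*Remark 4.* No stronger form of non-computability is possible here. For a computable rule and a rational start, the iterates form a computable sequence. Its limit can therefore be approximated with an oracle for the halting problem.

## 5. Random starting points

### 5.1. The probability of passing the spurious point

**Corollary 5.1.** *Let $\alpha,\beta\ge\varepsilon$ be constant and rational, with $\alpha<2(1-\beta)/L$. Let $P$ be the probability that iPiano converges to $x^\star$ on problem (4.2), when $x^0$ is uniformly distributed in $[0,1]^N$. Then $P$ is not a computable real number.*

*Proof.* For $n\ge1$, let $E_n$ be the set of starting points with $y^n=1$. By (4.5) and (4.7), $E_n\subset E_{n+1}$. Hence every run from $E:=\bigcup_nE_n$ converges to $x^\star$. Conversely, if $x^n\to x^\star$, the argument of $\Pi$ in (4.5) eventually exceeds $1$. Thus $P=\operatorname{vol}E$.

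Each $E_n$ is a finite union of rational polytopes that can be computed from $n$. Suppose that $P$ is computable. Given $m$, we can then find $n$ with

$$
P-\operatorname{vol}E_n<\operatorname{vol}U_m .
$$

If $m\in S$, then $U_m\subset E$, so $U_m$ meets $E_n$. If $m\notin S$, then $U_m$ does not meet $E$. Testing whether $U_m\cap E_n$ is empty would therefore decide $S$. ∎

### 5.2. Undecidability from most starting points

The boxes $U_m$ are small. If the input is stored in the objective instead, they can be replaced by nearly the whole cube.

**Theorem 5.2.** *There are a dimension $N$, a polytope $G\subset[0,1]^N$ with $\operatorname{vol}G\ge1-\varepsilon$, and a computable sequence of rational quadratic functions $f_m$ with the following properties. Each problem $\min_{[0,1]^N}f_m$ has exactly two critical points, the origin and a global minimizer with value at most $f_m(0)-\frac12$. For every admissible run with $x^0\in G$ and $\alpha_n\in[\varepsilon,1/\varepsilon]$:*

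(a) *if $\beta_n\ge\varepsilon$ for all $n$, the limit is the global minimizer exactly when $m\in S$;*

(b) *if $\beta_n=0$ for all $n$, the limit is the global minimizer.*

*Proof.* Delete the term $\eta s\,u_{3,2}$ from $\Psi_0$. In $\psi_2$, replace $\bar F$ by $\bar F+4^{-m}e_2$. These vectors are bounded, so all constants can be chosen independently of $m$.

Lemma 4.3 now gives $z_3^3=\sigma_3F^0$ with $\xi=4^{-m}$, for every $x^0\in G$. This identity was the only reason for restricting the start to $U_m$. The proofs of Propositions 4.4 and 4.5 and of Theorem 4.6 apply without further change. ∎

*Remark 5.* Fix $m\notin S$. On $f_m$, forward-backward splitting finds the global minimizer with probability at least $1-\varepsilon$. From the same starting points, iPiano ends at the spurious point for every admissible choice of parameters in the stated range with $\beta_n\ge\varepsilon$. So the benefit of inertia observed in [11, Sec. 5.1] can be reversed, and no tuning within this range restores it.

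## 6. Conclusions

We have constructed a box-constrained quadratic program with two critical points on which the limit of iPiano is undecidable. One problem serves for all admissible step size rules whose steps and inertial parameters stay within prescribed positive bounds. The convergence theorem of [11] therefore cannot be supplemented by a computable distance estimate or by a test for passing spurious stationary points.

The construction relies on exact arithmetic, on active constraints, and on a critical point at which strict complementarity fails. It makes no statement about perturbed problem data, about inertial parameters that tend to zero, or about the unconstrained Heavy-ball method.
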